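# How many robustification parameters does a weighting estimator need? Sharp rates for treatment effects on heavy-tailed expenditures

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust methods for expenditure data usually limit the influence of large costs through one robustification parameter. We ask how many such parameters are needed to estimate an average treatment effect from observational data. Costs have a finite moment of order $p\in(1,2]$, and the propensity score, covariate density and outcome regressions are Hölder smooth. We consider all estimators that are linear in $J$ transformations of cost, where the weights and transformations may depend arbitrarily on the covariates and treatments. For every $J$, we find the best rate of expected absolute error up to constants, and show that Huber scores attain it. The upper bounds need a smoothness condition, which holds, for example, when the propensity score and density are at least as smooth as the outcome regressions. One transformation gives no better rate than untransformed costs. If $p<2$ and confounding is rough enough to slow the minimax rate, each further transformation improves the rate, and order $\log\log n$ of them are necessary and sufficient to match the best unrestricted estimator. We also attain the unrestricted rate without knowing $p$, using order statistics as robustification parameters.

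**Keywords:** average treatment effect, healthcare expenditure, Huber loss, infinite variance, minimax rate

## 1 Introduction

Evaluations of health policy often target the effect of an intervention on mean spending. Much of that mean comes from a few very expensive patients. An analysis that gives these patients full weight is unstable, while one that caps their costs changes the quantity being estimated. In an observational study, this compromise must be made while also adjusting for confounding.

The Huber loss (Huber, 1964) expresses the compromise through a robustification parameter $\lambda$. With a finite moment of order $p\le2$, a mean can be estimated at rate $n^{-(p-1)/p}$ and no faster (Bubeck et al., 2013; Devroye et al., 2016). Sun et al. (2020) and Fan et al. (2022) study how $\lambda$ should grow with $n$ in regression. Wu and Benkeser (2022) use the Huber loss to build a super learner, select one $\lambda$ from a grid, and pass the fit to an estimator of the average treatment effect (ATE). They point to effect estimation as the setting with the broadest consequences, and leave open the use of other robust losses and the removal of the grid search. Trimmed and clipped ATE estimators are studied by Hill and Chaudhuri (2024) and Musambi and Fokoué (2026).

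A separate literature finds optimal rates for causal effects when outcomes have finite variance. Robins et al. (2008, 2009, 2017) showed that rough nuisance functions make the root-$n$ rate unattainable, and constructed optimal estimators from higher-order influence functions. Related work covers cross-fitting (Newey and Robins, 2018), conditional effects (Kennedy et al., 2024) and rough covariate densities (Hou and Li, 2026). These methods remove confounding by comparing patients with very similar covariates. Such comparisons rest on few observations, so they are especially exposed to extreme costs.

In this work we show that the number of robustification parameters can determine the rate of convergence. Our main result gives the optimal rate among estimators that are linear in $J$ arbitrary transformations of cost. The lower bound holds at all smoothness levels, and the matching upper bound holds under condition (A4) below. The optimal estimator divides cost into layers with Huber scores and adjusts the lower layers more finely than the upper ones. No other family of transformations has a better rate. When $p<2$ and confounding slows the minimax rate, no fixed $J$ is optimal, and we determine the required $J$ up to an additive constant. To our knowledge, this dependence on $J$ has not been described before. We also bound what a grid search on independent data can gain, and give an optimal procedure that needs no grid search.

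## 2 Methods

### 2.1 Effect estimation

We observe independent copies $O_1,\dots,O_n$ of $O=(X,A,Y)\sim P$. Here $X\in[0,1]^d$ has density $f$, $A\in\{0,1\}$ is a treatment, and $Y\ge0$ is a cost. Write $\pi(x)=P(A=1\mid X=x)$ and $Q_a(x)=E(Y\mid A=a,X=x)$. All these functions are unknown. The target is
$$\theta=E\{Q_1(X)-Q_0(X)\},$$
which is the ATE under the usual identification conditions.

Let $\mathcal H(s,L)$ contain the functions whose derivatives of order at most $\lceil s\rceil-1$ are bounded by $L$, with those of highest order Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $L$.

### 2.2 Weighting estimators

The *design* $\mathcal D$ consists of $(X_i,A_i)_{i\le n}$ and any independent randomization. Let $\mathcal L_J$ be the class of estimators
$$\hat\theta=w_0+\sum_{i=1}^n\sum_{j=1}^J w_{ij}T_j(Y_i),\tag{1}$$
where the real weights and the functions $T_j:[0,\infty)\to\mathbb R$ may depend on $\mathcal D$ in any measurable way.

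The class $\mathcal L_1$ includes inverse probability weighting, matching and covariate balancing, applied to raw or transformed costs. It includes augmented and higher-order estimators when their outcome regression is a linear smoother. The transformations need not be monotone or continuous, so they may be the scores of any robust losses, such as those of Barron (2019).

## 3 Layered Huber estimator

### 3.1 Huber scores and layered weights

On $[0,\infty)$, the derivative of the Huber loss is the score $y\wedge\lambda=\min(y,\lambda)$. We estimate $\theta_1=EQ_1(X)$ as follows.

1. Choose parameters $0=\lambda_0\le\lambda_1\le\dots\le\lambda_J$ and resolutions $k_1\ge\dots\ge k_J\ge n$.
2. From covariates and treatments alone, compute estimates $\hat W_{k_j}$ of $1/\pi$ that use about $k_j$ covariate cells (Appendix A.1).
3. On a separate batch of observations with expected size $m\asymp n$, define $\Psi(W,T)=m^{-1}\sum_iA_iW(X_i)T(Y_i)$.
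4. Return
$$\hat\theta_1=\sum_{j=1}^J\Psi(\hat W_{k_j},H_j),\qquad H_j(y)=y\wedge\lambda_j-y\wedge\lambda_{j-1}.\tag{2}$$

Repeating these steps with $1-A$ in place of $A$ and subtracting gives an estimator of $\theta$ in $\mathcal L_J$.

Finer weights remove more confounding but are more variable. An upper layer has a small mean and so carries little confounding bias, although its variance can be large. It should therefore receive coarser weights.

### 3.2 Rates of convergence

Fix $p\in(1,2]$, $\alpha,\beta>0$ and $L,L_1\ge4$. Put
$$q=\frac p{p-1},\qquad \nu=(q-2)\alpha,\qquad S_J=1+\nu+\dots+\nu^{J-1},$$
and define
$$\rho_J=\min\left\{\frac1q,\ \frac{2(\alpha+\beta)}{S_J^{-1}+q(\alpha+\beta)}\right\},\qquad
\rho=\min\left\{\frac1q,\ \frac{2(\alpha+\beta)}{1+2\alpha+q\beta}\right\}.$$
The sequence $\rho_J$ is nondecreasing with limit $\rho$. All results below hold for $n\ge n_0$. The positive constants $c,C,n_0$ may depend on $d,p,\alpha,\beta,L,L_1$ and, unless stated otherwise, on $J$.

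**Theorem 1.** *Let $\mathcal P$ be the set of distributions such that*

- *(A1) $f,\pi\in\mathcal H(\alpha d,L)$ and $Q_0,Q_1\in\mathcal H(\beta d,L)$;*
- *(A2) $f\ge1/L$ and $1/L\le\pi\le1-1/L$; and*
- *(A3) $EY^p\le L_1$.*

*Let $\mathcal R_{n,J}=\inf_{\hat\theta\in\mathcal L_J}\sup_{P\in\mathcal P}E|\hat\theta-\theta|$. Then $\mathcal R_{n,J}\ge cn^{-\rho_J}$. If also*

- *(A4) $\beta\rho\le(\alpha+\beta)^2$,*

*then*
$$cn^{-\rho_J}\le\mathcal R_{n,J}\le Cn^{-\rho_J}.$$
*The upper bound is attained by the layered Huber estimator and, for $J=1$, also with $T_1(y)=y$. If $\rho<1/q$, the constants do not depend on $J$.*

In (A1), $\alpha$ and $\beta$ measure smoothness per dimension. Assumption (A2) is positivity. Assumption (A3) allows zero inflation, skewness, heteroscedasticity and, for $p<2$, infinite variance. Assumption (A4) holds if $\alpha\ge\beta$, because $\rho\le2(\alpha+\beta)$. It also holds whenever $\rho=1/q$. Indeed, $\rho=1/q$ is equivalent to
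$$(2q-2)\alpha+q\beta\ge1,\tag{3}$$
which gives $q(\alpha+\beta)^2\ge\beta(2q\alpha+q\beta)\ge\beta$.

To see what is lost by using only $J$ transformations, we compare with unrestricted estimators.

**Theorem 2.** *Let $\mathcal R_n=\inf_{\hat\theta}\sup_{P\in\mathcal P}E|\hat\theta-\theta|$, with the infimum over all estimators. Then $\mathcal R_n\ge cn^{-\rho}$. Under (A4), also $\mathcal R_n\le Cn^{-\rho}$.*

**Corollary 1.** *Suppose $p<2$, $\rho<1/q$ and (A4) holds. Then $0<\nu<1$, and a sequence $J_n$ satisfies $\mathcal R_{n,J_n}=O(\mathcal R_n)$ if and only if*
$$J_n\ge\frac{\log\log n}{\log(1/\nu)}-O(1).$$

To obtain the corollary, note that the failure of (3) gives $\nu<1$. Since $S_J^{-1}=(1-\nu)/(1-\nu^J)$, we have
$$\rho-\rho_J\asymp\nu^J.\tag{4}$$
Thus $\mathcal R_{n,J}/\mathcal R_n$ is bounded exactly when $\nu^J\log n$ is bounded.

At $p=2$, every $\rho_J$ equals the exponent of Robins et al. (2009, 2017), and robustification has no effect on the rate. For $p<2$, one parameter still gives the same rate as none, but additional parameters can help. For example, with ten covariates, Lipschitz nuisance functions and $p=3/2$, we have $\rho_1=1/4$, $\rho_2=22/83$ and $\rho=4/15$. The rate $n^{-1/q}$ for estimating a simple mean is attainable in $\mathcal L_J$ exactly when $q(\alpha+\beta)S_J\ge1$, and by some estimator exactly when (3) holds. Neither equivalence needs (A4).

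The proofs are in the supplementary material. For the lower bound in Theorem 1, we place confounding at $J+1$ spatial scales and costs at $J+1$ magnitudes. Any estimator (1) then defines a square matrix of order $J+1$ and rank at most $J$. Small bias forces its entries on and below the diagonal to be near one. Small noise forces the other entries to be near zero. Such a matrix has full rank, which is a contradiction.

### 3.3 Selecting robustification parameters

One might hope to avoid the lower bound by choosing among several estimators. The next result limits the possible gain.

**Theorem 3.** *Fix $J$, and suppose $p<2$ and $\rho_J<1/q$. Let $\hat\theta^{(1)},\dots,\hat\theta^{(M)}\in\mathcal L_J$. Let the index $\hat\imath$ be conditionally independent of $Y_1,\dots,Y_n$ given $\mathcal D$. It may depend on an independent validation sample or on $P$ itself. Then*
$$\sup_{P\in\mathcal P}E|\hat\theta^{(\hat\imath)}-\theta|\ge cn^{-\rho_J}/M .$$

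A grid of polylogarithmic size, searched in this way, cannot improve the exponent. We instead let the data set one parameter for each resolution. Put $\kappa=1+\min(1,\alpha/\beta)$, and let $k_{(i)}=2^in$ for $i=0,\dots,I$, where $I$ is the largest integer with $k_{(I)}\le n^\kappa$.

1. Set aside $\lfloor n/4\rfloor$ observations. Let $\hat\lambda_i$ be their $\ell_i$-th largest cost, where $\ell_0=1$ and $\ell_i=\lceil k_{(i)}^{1+2\alpha}/n\rceil$ for $i\ge1$. Put $\hat\lambda_i=0$ if $\ell_i>\lfloor n/4\rfloor$.
2. Compute $\hat Z_0=\Psi(\hat W_n,\,y\wedge\hat\lambda_0)$ and $\hat Z_i=\Psi(\hat W_{k_{(i)}}-\hat W_{k_{(i-1)}},\,y\wedge\hat\lambda_i)$ for $i\ge1$.
3. For $i\ge1$, clip $\hat Z_i$ at $\pm2C_*k_{(i-1)}^{-\alpha-\beta}$, with $C_*$ from Lemma 1. Sum the results and $\hat Z_0$.
4. Subtract the corresponding estimate for the control arm.

Lugosi and Mendelson (2021) use order statistics of an independent sample in a similar way to estimate a mean. Here the rank changes with the resolution.

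**Theorem 4.** *This estimator does not use $p$ or $L_1$. For every $p\in(1,2]$ at which (A4) holds, it satisfies $\sup_{P\in\mathcal P}E|\hat\theta-\theta|\le Cn^{-\rho}$.*

## 4 Discussion

For weighting estimators, our results address both questions left by Wu and Benkeser (2022). Under (A1)–(A4), replacing the Huber score by another transformation cannot improve the rate, whereas using more scores can. The grid search can be replaced by order statistics without losing the minimax rate. These gains come from adjustment for rough confounding. They do not arise in a simple randomized trial, where the difference in means already has rate $n^{-1/q}$.

The results have limitations. Theorems 1 and 3 concern estimators of the form (1). A targeted estimator built on a Huber super learner is nonlinear in the scores, so only the lower bound of Theorem 2 applies to it. Theorem 3 does not cover selection using the outcomes being analyzed. Our estimators use $\alpha$, $\beta$ and $L$, and we do not determine the minimax rate when (A4) fails. Finally, the construction splits the sample many times, and we make no claim about its performance at practical sample sizes.

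## References

Barron, J. T. (2019). A general and adaptive robust loss function. *CVPR*.

Bubeck, S., Cesa-Bianchi, N. and Lugosi, G. (2013). Bandits with heavy tail. *IEEE Trans. Inform. Theory* 59.

Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *Ann. Statist.* 44.

Fan, J., Gu, Y. and Zhou, W.-X. (2022). How do noise tails impact on deep ReLU networks? arXiv:2203.10418.

Griebel, M., Schneider, M. and Zenger, C. (1992). A combination technique for the solution of sparse grid problems. In *Iterative Methods in Linear Algebra*.

Hill, J. B. and Chaudhuri, S. (2024). Heavy tail robust estimation and inference for average treatment effects. arXiv:2412.08458.

Hou, Y. and Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* 35.

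Kennedy, E. H., Balakrishnan, S., Robins, J. M. and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Ann. Statist.* 52.

Lugosi, G. and Mendelson, S. (2021). Robust multivariate mean estimation: the optimality of trimmed mean. *Ann. Statist.* 49.

Musambi, C. K. and Fokoué, E. (2026). Cross-fitted doubly robust estimation with Student-t outcome engines. arXiv:2611.18128.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Perchet, V., Rigollet, P., Chassang, S. and Snowberg, E. (2016). Batched bandit problems. *Ann. Statist.* 44.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3.

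Robins, J., Li, L., Mukherjee, R., Tchetgen Tchetgen, E. and van der Vaart, A. (2017). Minimax estimation of a functional on a structured high-dimensional model. *Ann. Statist.* 45. See also arXiv:1512.02174.

Sun, Q., Zhou, W.-X. and Fan, J. (2020). Adaptive Huber regression. *J. Amer. Statist. Assoc.* 115.

Wu, Z. and Benkeser, D. (2022). A Huber loss-based super learner with applications to healthcare expenditures. arXiv:2205.06870.

# Supplementary Material

Throughout, $\lesssim$ hides constants of the kind allowed in the theorem being proved, and $\|\cdot\|$ is the supremum norm.

## A.1. Construction of the weights

It suffices to treat one arm. Write $Q=Q_1$, $g=f\pi$ and $R(W)=f-gW$, so that $R(1/\pi)=0$. We solve $R(W)=0$ approximately by repeated correction. This is a form of the higher-order bias correction of Robins et al. (2017). It uses separate samples as in Newey and Robins (2018), and combines resolutions as in Griebel et al. (1992).

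**Batches.** We use a fixed number $N_0$ of disjoint batches with independent Poisson sizes of mean $m=n/(4N_0)$. If their total exceeds $n/2$, the estimator returns zero. This event has exponentially small probability and $\theta$ is bounded, so we may analyze the batches as independent Poisson processes.

**Projections.** The *$k$-cells* are the cubes of the coarsest regular dyadic partition of $[0,1]^d$ with at least $k$ cubes. Let $b=\lceil d\max(\alpha,\beta)\rceil$. A *base polynomial* is a function that is a polynomial of degree at most $b$ on each $n$-cell. Let $B$ be the Lebesgue orthogonal projection onto base polynomials. Let $P_k$ be the projection onto piecewise polynomials of degree at most $5b$ on the $k$-cells.

The kernels of $B$ and $P_k$ vanish unless both arguments share a cell, and are $O(n)$ and $O(k)$ respectively. Both operators are therefore bounded in supremum norm. For a base polynomial $v$, we have $\int gv^2=\int vB(gv)$ on each $n$-cell. Since $g\ge L^{-2}$, equivalence of norms on polynomials gives
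$$\|v\|\lesssim\|B(gv)\|.\tag{5}$$

**Pilot.** From one batch, compute the histogram estimate $\hat g$ of $g$ on the $n^{1/4}$-cells, clipped to $[L^{-2},L]$. By Hölder continuity and Poisson tail bounds, there is $c_1>0$ such that $\mathcal G=\{\|\hat g-g\|\le n^{-c_1}\}$ fails with probability smaller than any power of $1/n$.

**Corrections.** For a projection $P\in\{B,P_k\}$ and a new batch, set
$$\hat P[W](x)=m^{-1}\sum_iP(x,X_i)\{1-A_iW(X_i)\}.$$
Given $W$, its mean is $PR(W)$. A *sweep* $\mathcal S$ applies the update $W\leftarrow W+\hat B[W]/\hat g$ a fixed number of times, using a new batch each time.

Let $\hat G$ and $\hat G'$ be obtained from two separate sweeps started at zero, with $\hat B[W]$ replaced by $1-m^{-1}\sum_iB(\cdot,X_i)A_iW(X_i)$. They estimate $1/g$. With $K=\sqrt{nk}$, define
$$\hat V=\mathcal S(0),\qquad \hat V_k=\hat V+\hat G\,\hat P_k[\hat V],\qquad
\hat W_k=\mathcal S\big(\hat V_k+\hat G'\,\hat P_K[\hat V_K]\big).$$
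Each displayed operation has its own batches, which are the same for all $k$.

**Lemma 1.** *Condition on $\hat g$, let $n\le k\le n^\kappa$, and write $W_k=E\hat W_k$. The restrictions of the family $(\hat W_k)_k$ to different $n$-cells are independent, and*
$$\sup_xE|\hat W_k(x)|\lesssim1,\qquad\sup_xE\hat W_k(x)^2\lesssim k/n.\tag{6}$$
*On $\mathcal G$, provided the sweeps have enough steps,*
$$\|W_k-1/\pi\|\lesssim k^{-\alpha},\qquad\Big|\int W_kQg-\theta_1\Big|\le C_*k^{-\alpha-\beta}.\tag{7}$$
*The constants and the number of steps depend only on $d,\alpha,\beta,L$.*

**Proof.** On an $n$-cell, every operation uses only the Poisson points in that cell. This gives independence.

For $W$ independent of the batch, the kernel bounds give
$$E|\hat P_k[W](x)|\lesssim1+\sup_yE|W(y)|,\qquad E\hat P_k[W](x)^2\lesssim\frac kn\Big\{1+\sup_yEW(y)^2\Big\}.$$
The same holds for $\hat B$ with $k=n$. Thus $\hat V,\hat G,\hat G'$ have bounded second moments, and a sweep changes these bounds only by a constant factor. The factors in each product are independent, and $(K/n)^2=k/n$. This proves (6).

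By the same independence, the means follow the recursions with $\hat P[W]$ replaced by $PR(W)$. Denote means by dropping hats. One step of a sweep adds a base polynomial and replaces $BR$ by $B\{(1-g/\hat g)BR\}$. On $\mathcal G$, a fixed number of steps therefore multiplies $\|BR\|$ by $O(n^{-2(\alpha+\beta)})$.

Choose a base polynomial $v$ within $O(n^{-\alpha})$ of $1/\pi$. Applying (5) to $v-V$ gives $\|V-1/\pi\|\lesssim n^{-\alpha}$. In the same way, $\|G-1/g\|\lesssim n^{-\alpha}$.

Let $\Pi$ be the $L^2(g)$ projection onto base polynomials, which is bounded in supremum norm by (5). Put
$$R_0=R(V),\qquad u=1-gG,\qquad\tilde Q=Q-\Pi Q,\qquad h=(1-u)\tilde Q.$$
Then $\|R_0\|+\|u\|\lesssim n^{-\alpha}$ and $\|\tilde Q\|+\|h\|\lesssim n^{-\beta}$. With $z=k/n$, the condition $k\le n^\kappa$ says that
$$n^{-\alpha}\le\min(z^{-\alpha},z^{-\beta}).\tag{8}$$

Let $n\le l\le k$. By Taylor's theorem, on each $l$-cell, $R_0$ and $u$ are within $O(l^{-\alpha})$ of polynomials of degree $2b$. Likewise, $\tilde Q$ is within $O(l^{-\beta})$ of a polynomial of degree $b$. Multiplying these approximations, and using $n^{-\beta}l^{-\alpha}\le l^{-\beta}$ from (8), gives
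$$\begin{aligned}
\|(I-P_l)R_0\|&\lesssim l^{-\alpha},&\|(I-P_l)(uR_0)\|&\lesssim n^{-\alpha}l^{-\alpha},\\
\|(I-P_l)h\|&\lesssim l^{-\beta},&\|(I-P_l)(uh)\|&\lesssim n^{-\alpha}l^{-\beta}+n^{-\beta}l^{-\alpha},
\end{aligned}\tag{9}$$
where $I$ is the identity.

We have $R(V_k)=(1-u)(I-P_k)R_0+uR_0$. The residual before the final sweep is $R'=R(V_k)-(1-u)P_KR(V_K)$. Expanding it gives
$$R'=(1-u)\Big\{(I-P_k)R_0+(I-P_K)(uR_0)+P_K[u(I-P_K)R_0]\Big\}+u^2R_0.\tag{10}$$
Hence $\|R'\|\lesssim k^{-\alpha}+n^{-2\alpha}\lesssim k^{-\alpha}$. The final sweep adds a base polynomial $v'$ with $B(gv')=BR'-BR(W_k)$. By (5), $\|v'\|\lesssim k^{-\alpha}$. Since $W_k-1/\pi=-R(W_k)/g$, the first part of (7) follows.

For the second part, $\int gv'\tilde Q=0$ implies
$$\theta_1-\int W_kQg=\int R(W_k)Q=\int R'\tilde Q+\int\{BR(W_k)\}\Pi Q.$$
The last term is $O(n^{-2(\alpha+\beta)})=O(k^{-\alpha-\beta})$. Insert (10) in the other term and use self-adjointness of the projections. The third summand in braces contributes $\int\{(I-P_K)R_0\}\,uP_Kh$, in which we write $uP_Kh=uh-u(I-P_K)h$. Then (9) gives
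$$\begin{aligned}
\Big|\int R'\tilde Q\Big|&\lesssim k^{-\alpha-\beta}+n^{-\alpha}K^{-\alpha-\beta}+n^{-\beta}K^{-2\alpha}+n^{-3\alpha-\beta}\\
&=n^{-\alpha-\beta}\big\{z^{-\alpha-\beta}+n^{-\alpha}z^{-(\alpha+\beta)/2}+n^{-\alpha}z^{-\alpha}+n^{-2\alpha}\big\}.
\end{aligned}$$
By (8), each term in braces is at most $z^{-\alpha-\beta}$. ∎

**Lemma 2.** *Let $\hat W$ be independent across $n$-cells and independent of the batch used in $\Psi$. Suppose it has mean $W$ and $\sup_xE\hat W(x)^2\le\sigma^2$. For bounded $T$, the statistic $\Psi(\hat W,T)$ has mean $E\{AW(X)T(Y)\}$ and variance $O\{\sigma^2n^{-1}ET(Y)^2\}$.*

**Proof.** The expected conditional variance given $\hat W$ is at most $\sigma^2ET(Y)^2/m$. The conditional mean is $\int\hat Wt$, where $t(x)=f(x)E\{AT(Y)\mid X=x\}$. Summing over $n$-cells $\mathcal C$, its variance is at most
$$\sigma^2\sum_{\mathcal C}\Big(\int_{\mathcal C}|t|\Big)^2\le\frac{\sigma^2}n\int t^2\le\frac{L\sigma^2}nET(Y)^2.\qquad∎$$

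## A.2. Upper bounds

By (6), our estimators have bounded absolute mean for every value of $\hat g$. We may therefore condition on a pilot in $\mathcal G$. Assumption (A4) and $\rho\le2(\alpha+\beta)$ give $\rho/(\alpha+\beta)\le\kappa$.

**Proof of the upper bound in Theorem 1.** Suppose $k_1\le n^\kappa$. The bias of (2) is
$$E(AW_{k_1}Y)-\theta_1+\sum_{j=2}^JE\{A(W_{k_j}-W_{k_1})H_j(Y)\}-E\{AW_{k_1}(Y-\lambda_J)_+\}.$$
By (A3), $E(Y-\lambda)_+\lesssim\lambda^{1-p}$ and $E(Y\wedge\lambda)^2\lesssim\lambda^{2-p}$. Put $k_{J+1}=1$. Lemmas 1 and 2 give
$$E|\hat\theta_1-\theta_1|\lesssim k_1^{-\alpha-\beta}+\sum_{j=1}^J\Big\{k_{j+1}^{-\alpha}\lambda_j^{1-p}+\frac{\sqrt{k_j}}n\lambda_j^{1-p/2}\Big\}.$$
Choose $\lambda_j^p=n^2/(k_jk_{j+1}^{2\alpha})$, which is nondecreasing in $j$. The two terms in braces are then equal, and
$$E|\hat\theta_1-\theta_1|\lesssim k_1^{-\alpha-\beta}+\sum_{j=1}^J\left(\frac{k_j}{n^2k_{j+1}^{\nu}}\right)^{1/q},\tag{11}$$
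with a constant free of $J$. A similar balancing problem determines the number of batches in Perchet et al. (2016).

Let $\Lambda=n^{2-q\rho_J}\ge n$ and $\bar k=\max\{n,n^{\rho_J/(\alpha+\beta)}\}\le n^\kappa$. The definition of $\rho_J$ gives $\Lambda^{S_J}\ge\bar k$, with equality if $\rho_J<1/q$. For $j=J,\dots,1$, set
$$k_j=\min(\bar k,\Lambda k_{j+1}^\nu).$$
This iteration is monotone and ends at $k_1=\bar k$. Every term of (11) is at most $n^{-\rho_J}$, which proves the bound for fixed $J$. If $J=1$, replacing $y\wedge\lambda_1$ by $y$ adds only $O(\lambda_1^{1-p})=O(n^{-\rho_1})$ to the risk, by the first part of (6).

It remains to prove uniformity in $J$ when $\rho<1/q$. If $p=2$, one layer suffices for every $J$. Otherwise, by (4), it suffices to treat $J\le\lceil\log\log n/\log(1/\nu)\rceil$. Take $k_j=2^{-j}\Lambda k_{j+1}^\nu$. Since $\Lambda\ge n^{2-q\rho}$, we have $\bar k\ge k_1\ge\dots\ge k_J\ge n$ for large $n$. Also
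$$k_1=\bar k\,2^{-\sum_{j\le J}j\nu^{j-1}}\gtrsim\bar k.$$
The sum in (11) equals $n^{-\rho_J}\sum_{j\le J}2^{-j/q}\lesssim n^{-\rho_J}$. ∎

**Proof of Theorem 4 and the upper bound in Theorem 2.** Let $u_i=\ell_i/n$. For an independent cost $Y$, exchangeability gives $P(Y>\hat\lambda_i)\lesssim u_i$. Also $E\hat\lambda_i^p\lesssim1/u_i$, since $\ell_i\hat\lambda_i^p$ is at most the sum of the $p$-th powers of the reserved costs. The Hölder and Jensen inequalities yield
$$E(Y-\hat\lambda_i)_+\lesssim u_i^{1/q},\qquad E(Y\wedge\hat\lambda_i)^2\le EY^p\,E\hat\lambda_i^{2-p}\lesssim u_i^{2/q-1}.$$

Define $Z_0=E(AW_nY)$ and $Z_i=E\{A(W_{k_{(i)}}-W_{k_{(i-1)}})Y\}$. Applying Lemma 2 conditionally on $\hat\lambda_i$ gives $E|\hat Z_0-Z_0|\lesssim n^{-1/q}$. For $i\ge1$ and $k=k_{(i)}$, we have $u_i\asymp k^{1+2\alpha}/n^2$, so
$$E|\hat Z_i-Z_i|\lesssim k^{-\alpha}u_i^{1/q}+\frac{\sqrt k}nu_i^{1/q-1/2}\lesssim\left(\frac{k^{1-\nu}}{n^2}\right)^{1/q}.$$

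By (7), $Z_i$ lies in the clipping interval. Clipping therefore does not increase the error, and it also bounds the error by $O(k^{-\alpha-\beta})$. The $Z_i$ sum to $\theta_1+O(n^{-\kappa(\alpha+\beta)})$. The risk is thus bounded by a constant times
$$n^{-1/q}+n^{-\kappa(\alpha+\beta)}+\sum_{i=1}^I\min\Big\{k_{(i)}^{-\alpha-\beta},\ \big(k_{(i)}^{1-\nu}/n^2\big)^{1/q}\Big\}.$$
If $\nu<1$, the two geometric sequences cross at $k=n^{2/(1+2\alpha+q\beta)}$, and the sum is $O(n^{-\rho})$. If $\nu\ge1$, the sum is $O(n^{-2/q}\log n)=O(n^{-\rho})$. ∎

## A.3. Lower bound for weighting estimators

We prove Theorem 3, and obtain the lower bound in Theorem 1 by taking $M=1$. The remaining cases of Theorem 1, namely $p=2$ or $\rho_J=1/q$, have $\rho_J=\rho$ and follow from A.4. For uniformity in $J$ when $\rho<1/q$, A.4 and (4) also cover all $J$ with $\nu^J\log n\le C_1$, for any constant $C_1$.

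We may thus assume that $p<2$, that $\rho_J<1/q$, and that $n^{\min(1,\nu)^J}$ exceeds any prescribed constant. Either $J$ is fixed or $J\lesssim\log\log n$, so $2^{(J+1)d}\le n$ for large $n$.

**Step 1: scales.** Put $\varepsilon=n^{-\rho_J}$, $\Lambda=n^2\varepsilon^q$, $S_0=0$ and $\Lambda_j=\Lambda^{S_{J+1-j}}$ for $1\le j\le J+1$. Then $\Lambda\ge n^{1+c_2}$ for some $c_2>0$, and
$$\Lambda_j=\Lambda\Lambda_{j+1}^\nu,\qquad\varepsilon=\Lambda_1^{-\alpha-\beta},\qquad\Lambda_j/\Lambda_{j+1}\ge n^{\min(1,\nu)^J}.\tag{12}$$
Let $F=2^{(d+3)q/(1-\nu)}$ if $\nu<1$, and $F=1$ otherwise. Let $\Gamma=2^{d+2}F^\alpha$. For $1\le j,l\le J+1$, let $k_j$ be $F^j\Lambda_j$ rounded up to a power of $2^d$. For a small constant $c_0$, set
$$\delta_j=c_0k_j^{-\alpha},\qquad t_l=c_0\Gamma^l\varepsilon\Lambda_l^\alpha,\qquad\eta_l=2^{(l+1)(q-1)}t_l^q,\qquad y_l=t_l/\eta_l.$$
By (12), $k_{j+1}\le k_j$, $t_{l+1}\le t_l/4$ and $t_1\lesssim c_0k_1^{-\beta}$. Also $\eta_ly_l^p=2^{-l-1}$, and $\sum_l\eta_l\le1/4$ for small $c_0$.

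**Step 2: a prior on $\mathcal P$.** Let $f=1$, and let $Y=0$ when $A=0$. Define disjoint regions $\mathcal X_j=[2^{-j},2^{1-j})^d$. Fix a nonzero smooth $\phi$ with $|\phi|\le1/4$, compactly supported in $(0,1)^d$ and odd under $x_1\mapsto1-x_1$.

For $j\le J$, divide $\mathcal X_j$ into $k_j$-cells, and give each cell an independent uniform sign $\omega$. With $\phi$ rescaled to the cell, put
$$\pi=\frac{1+\delta_j\omega\phi}2,\qquad\tau=\frac{\omega\phi}{1+\delta_j\omega\phi}.$$
On $\mathcal X_{J+1}$, put $\pi=1/2$ and $\tau=\phi^2$, with $\phi$ rescaled to that region. Elsewhere, put $\pi=1/2$ and $\tau=0$.

By oddness, $\Delta_j=\int_{\mathcal X_j}\tau$ does not depend on the signs. For $j\le J$, the identity $\tau=\omega\phi-\delta_j\phi^2/(1+\delta_j\omega\phi)$ gives $|\Delta_j|\asymp2^{-dj}\delta_j$. Also $\Delta_{J+1}\asymp2^{-d(J+1)}$.

Independently, draw $\xi_{jl}$ uniformly from $[-1,1]$ for $1\le j,l\le J+1$. Given $A=1$ and $X=x\in\mathcal X_j$, place mass
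$$\eta_l\{1+\xi_{jl}\tau(x)\}$$
at $y_l$ for each $l$, and the remaining mass at zero. Outside the regions, use the masses $\eta_l$.

Since $|\tau|\le1/3$, we have $E(Y^p\mid A,X)\le1$ and $P(Y=0\mid A,X)\ge1/2$. The Hölder norm of $\pi-1/2$ is $O(c_0)$, and that of $Q_1$ is $O(t_1k_1^\beta)=O(c_0)$. The prior is therefore supported on $\mathcal P$ for small $c_0$.

**Step 3: regular designs.** For $j\le J$, let $\mathcal I_j$ index the observations in $\mathcal X_j$ that share their cell with another observation. Call $\mathcal D$ *regular* if $|\mathcal I_j|\le8n^2/k_j$ for all $j\le J$ and no such cell contains more than $m_0$ observations.

We have $E|\mathcal I_j|\le2^{-dj}n^2/k_j$. The expected number of cells with more than $m_0$ observations is at most $n^{1-c_2m_0}$. For a large constant $m_0$, Markov's inequality shows that $\mathcal D$ is regular with probability at least $3/4$.

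Fix a regular design. Given $\mathcal D$, the signs remain independent, and $\xi$ remains uniform and independent of them. Put $\bar\tau_i=E\{\tau(X_i)\mid\mathcal D\}$. For a treated observation in $\mathcal X_j$ with $j\le J$, its likelihood factor cancels the denominator of $\tau$. Thus
$$\bar\tau_i=\phi(X_i)\frac{\sum_{\omega=\pm1}\omega\prod_{i'\ne i}\{1+(2A_{i'}-1)\delta_j\omega\phi(X_{i'})\}}{\sum_{\omega=\pm1}\prod_{i'}\{1+(2A_{i'}-1)\delta_j\omega\phi(X_{i'})\}},$$
where the products run over its cell. It follows that
$$\bar\tau_i=0\ \text{ if }i\notin\mathcal I_j,\qquad|\bar\tau_i|\lesssim\delta_j\ \text{ if }i\in\mathcal I_j.\tag{13}$$

**Step 4: bias and noise.** Fix an estimator in $\mathcal L_J$. Write $\Phi_i=\sum_jw_{ij}T_j$ and
$$s_{il}=A_i\{\Phi_i(y_l)-\Phi_i(0)\}/y_l.$$
The matrix $(s_{il})$ depends only on $\mathcal D$ and has rank at most $J$. Let $\mathcal E=E(|\hat\theta-\theta|\mid\mathcal D,\omega,\xi)$. The conditional bias is affine in $\xi$, so
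$$\mathcal E\ge\Big|C_0+\sum_{j,l}\xi_{jl}C_{jl}\Big|,\qquad C_{jl}=t_l\Big\{\sum_{i:X_i\in\mathcal X_j}s_{il}\tau(X_i)-\Delta_j\Big\},\tag{14}$$
where $C_0$ does not depend on $\xi$.

Let $Y_i'$ be conditionally independent copies of the outcomes. Symmetrization and Khintchine's inequality give
$$\mathcal E\gtrsim E\Big[\sum_i\{\Phi_i(Y_i)-\Phi_i(Y_i')\}^2\Big]^{1/2}\ge y_lE\Big(\sum_i\zeta_is_{il}^2\Big)^{1/2},$$
where the $\zeta_i$ are independent Bernoulli variables with mean $\eta_l/4$. The second inequality holds because $\{Y_i=y_l,Y_i'=0\}$ has probability at least $\eta_l/4$ for treated $i$. Hence, for any index set $\mathcal I$,
$$\mathcal E\gtrsim t_l\Big(\sum_is_{il}^2\Big)^{1/2},\qquad
\mathcal E\gtrsim\frac{t_l\sum_{i\in\mathcal I}|s_{il}|}{(1+|\mathcal I|\eta_l)^{1/2}}.\tag{15}$$
The first bound follows from convexity of the Euclidean norm. For the second, Cauchy–Schwarz gives
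$$\Big(\sum_{\mathcal I}\zeta_is_{il}^2\Big)^{1/2}\ge\sum_{i\in\mathcal I}\zeta_i|s_{il}|\Big(1+\sum_{i'\in\mathcal I\setminus\{i\}}\zeta_{i'}\Big)^{-1/2},$$
and we apply Jensen's inequality to each summand.

**Step 5: the rank argument.** Define a square matrix of order $J+1$ by
$$\Theta_{jl}=\Delta_j^{-1}\sum_{i:X_i\in\mathcal X_j}\bar\tau_is_{il}.$$
It has rank at most $J$. Let $U_{jl}=\mathbf 1(l\le j)$. The inverse of $U$ is the first-difference matrix, which has operator norm at most 2. Since $\Theta$ is singular, $\Theta-U$ has operator norm at least $1/2$. Its absolute entries therefore sum to at least $1/2$, and some pair $(j,l)$ satisfies
$$|\Theta_{jl}-U_{jl}|\ge2^{-j-l-1}.$$
We show that, for a small constant $c_3$ and all $0<r\le c_3\varepsilon$,
$$P(\mathcal E\le r\mid\mathcal D)\lesssim r/\varepsilon.\tag{16}$$

*Case $l>j$.* Here $j\le J$ and $U_{jl}=0$. By (13), $\sum_{i\in\mathcal I_j}|s_{il}|\gtrsim2^{-(d+2)l}$. Apply (15) with $\mathcal I=\mathcal I_j$, and use $k_j\ge k_{l-1}$. This gives
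$$\mathcal E^2\gtrsim\min\left\{4^{-(d+2)l}t_l^2,\ \ 4^{-(d+2)l}\frac{t_l^2k_{l-1}}{n^2\eta_l}\right\}.$$
The first entry is at least of order $\varepsilon^2$, because $\Gamma\ge2^{d+2}$. By the definitions and (12), the second is at least a constant times
$$\big\{F^{1-\nu}2^{1-(d+3)q}\big\}^l\,\frac{\varepsilon^{2-q}\Lambda_{l-1}}{n^2\Lambda_l^\nu}
=\big\{F^{1-\nu}2^{1-(d+3)q}\big\}^l\varepsilon^2.$$
If $\nu<1$, the expression in braces equals 2. If $\nu\ge1$, then $J$ is fixed. In both cases $\mathcal E\gtrsim\varepsilon$ for every $(\omega,\xi)$, which proves (16).

*Case $l\le j$.* Here $U_{jl}=1$ and $t_l\ge t_j$, so
$$|E(C_{jl}\mid\mathcal D)|=t_l|\Delta_j||\Theta_{jl}-1|\gtrsim t_j2^{-(d+2)j}k_j^{-\alpha}\gtrsim\varepsilon.$$
Write this lower bound as $2c_4\varepsilon$. By (15), we may assume $t_l^2\sum_is_{il}^2\lesssim r^2$, since otherwise the event in (16) is empty. Independence of the signs and bounded occupancy then give $\operatorname{Var}(C_{jl}\mid\mathcal D)\lesssim r^2$. For $j=J+1$ this variance is zero. By Chebyshev's inequality,
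$$P(|C_{jl}|<c_4\varepsilon\mid\mathcal D)\lesssim r^2/\varepsilon^2.$$
On the complementary event, condition on everything except $\xi_{jl}$. The right side of the inequality in (14) is then at most $r$ with probability at most $r/(c_4\varepsilon)$. This proves (16).

**Step 6: conclusion.** Take $r=c_5\varepsilon/M$ with $c_5$ small. Given a regular design, (16) and a union bound show that all $M$ conditional risks exceed $r$ with probability at least $1/2$. The selected index is conditionally independent of the outcomes, so the selected estimator has conditional risk at least the smallest of these risks. Its maximum risk over $\mathcal P$ is therefore at least $3r/8$. When $\rho<1/q$, no constant above depends on $J$. ∎

## A.4. Lower bound for arbitrary estimators

We use Le Cam's inequality. If $\theta$ equals $\theta_+$ and $\theta_-$ under two priors, then
$$\mathcal R_n\ge|\theta_+-\theta_-|(1-\mathrm{TV})/2,$$
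where TV is the total variation distance between the mixture laws. Also $\mathrm{TV}\le H$, where $H^2=\int(\sqrt{dP_+}-\sqrt{dP_-})^2$. Throughout, $f=1$ and $Y=0$ when $A=0$.

First take $\pi=1/2$. Compare $Y=0$ with the model in which a treated cost equals $n^{1/p}$ with probability $1/n$ and is otherwise zero. Then $\mathrm{TV}\le1/2$, so $\mathcal R_n\gtrsim n^{-1/q}$.

Now suppose $\rho<1/q$. We adapt the random-sign mixtures of Robins et al. (2009) by placing the outcome perturbation on a rare large cost. Let $k$ be $n^{2/(1+2\alpha+q\beta)}$ rounded up to a power of $2^d$. Since (3) fails, $k\ge n$. Put
$$\delta=c_0k^{-\alpha},\qquad t=c_0k^{-\beta},\qquad\eta=t^q,\qquad y=t/\eta.$$
On each $k$-cell, take an independent sign $\omega$ and the rescaled bump $\phi$ from A.3. Let $Y\in\{0,y\}$ and
$$\pi=\frac{1+\delta\omega\phi}2,\qquad P_\pm(Y=y\mid A=1,X)=\eta\,\frac{1\pm\omega\phi}{1+\delta\omega\phi}.$$
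As $\eta y^p=1$, both priors are supported on $\mathcal P$ for small $c_0$. As in A.3, $\theta_\pm$ do not depend on the signs, and
$$|\theta_+-\theta_-|\asymp t\delta\asymp n^{-\rho}.$$

Within a cell, use the reference law under which $X$ is uniform and, independently, $(A,Y)$ equals $(0,0),(1,y),(1,0)$ with probabilities $1/2,\eta/2,(1-\eta)/2$. One observation has density $1+\omega(h_1\pm h_2)$ relative to this law, where, in the same order,
$$h_1=\delta\phi\cdot\Big(-1,\ 0,\ \frac1{1-\eta}\Big),\qquad h_2=\phi\cdot\Big(0,\ 1,\ -\frac\eta{1-\eta}\Big).$$
Both functions have mean zero. For small $c_0$, we have $|h_1\pm h_2|\le1/2$, $\|h_1\|_2^2\le\delta^2$ and $\|h_2\|_2^2\le\eta$.

Given $N$ observations in the cell, the mixture densities are
$$\ell_\pm=\sum_{\substack{S\subseteq\{1,\dots,N\}\\|S|\text{ even}}}\ \prod_{i\in S}(h_1\pm h_2)(O_i)\ \ge\ 2^{-N}.$$
They agree if $N\le1$. In $\ell_+-\ell_-$, the contributions of different sets $S$ are orthogonal. Every monomial that survives the subtraction has an odd number of factors $h_2$. As $|S|$ is even, it also has an odd number of factors $h_1$. The contribution of $S$ thus has norm at most $2^{|S|}\delta\sqrt\eta$, and
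$$\|\ell_+-\ell_-\|_2^2\le5^N\delta^2\eta.$$
The squared Hellinger distance in the cell is therefore at most $10^N\delta^2\eta\,\mathbf 1(N\ge2)$.

The cell counts have the same law under both priors. Given the counts, the cells are independent, and squared Hellinger distance is subadditive over products. With $N\sim\mathrm{Binomial}(n,1/k)$,
$$H^2\le k\delta^2\eta\,E\left\{\binom N2 10^N\right\}\le50e^9\,\frac{n^2\delta^2\eta}k\le50e^9c_0^{2+q}.$$
For small $c_0$ this is at most $1/4$. Le Cam's inequality gives $\mathcal R_n\gtrsim n^{-\rho}$, which completes the proof of Theorem 2. ∎
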